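# High-dimensional regression under a bandwidth budget and convex losses: minimax rates without sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel methods for high-dimensional regression give each of $D$ covariates its own bandwidth, and their theory assumes that almost all covariates are inactive. We drop this assumption. The regression function is only required to be bounded and Lipschitz in the metric of an unknown bandwidth vector with $\sum_d h_d^{-2}\le1$. Each covariate has bounded mean and is a 1-Lipschitz function of a common Gaussian vector of arbitrary dimension. The loss is convex, with quadratic excess risk and a moment bound on its slope. Given $N$ covariate vectors, of which $n$ carry responses, we show that the minimax mean squared error has order
$$\min\Big\{1,\ \frac1{\log n}+\frac{\log D}{\log N}\Big\}$$
for all large $D$ between $\log^2N$ and $\exp(n/\log^4n)$. Uniformly consistent estimation is possible if and only if $\log D=o(\log n)$ when there are no unlabelled data, and if and only if $\log D=o(n)$ when the covariate distribution is known. The upper bound rests on a new dimension-free logarithmic Sobolev inequality for vector-valued maps. The estimator attaining it is not computationally efficient.

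**MSC2020 subject classifications:** Primary 62G08; secondary 62C20, 60E15.

**Keywords and phrases:** Bandwidth, convex loss, high-dimensional, logarithmic Sobolev inequality, minimax rate, semi-supervised regression.

## 1. Introduction

A standard response to the curse of dimensionality is to smooth each covariate with its own bandwidth, and to make most bandwidths large. Lafferty & Wasserman (2008) adjust the bandwidths greedily, and Giordano et al. (2020) develop related ideas in polynomial dimensions. White et al. (2017) bound the sum of the inverse bandwidths. Cheung & Lee (2024) combine a bandwidth penalty with local linear fitting and obtain oracle rates for general convex losses, with $D$ growing faster than any power of $n$.

The guarantees for these methods require sparsity. Cheung & Lee (2024) allow about $\log n/\log\log n$ active variables, and the limits of the sparse model are described by Comminges & Dalalyan (2012) and Yang & Tokdar (2015). A budget on the inverse bandwidths, however, does not imply sparsity. It can be spent on a few strong covariates or shared among very many weak ones. When the covariates are dependent, the weak ones can jointly carry a signal of constant size. We ask whether the budget alone makes regression possible in high dimensions.

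We answer this question for covariates that are Lipschitz functions of latent Gaussian variables. If the covariate distribution is known, the budget suffices up to the threshold $\log D=o(n)$ familiar from sparse linear regression. If it is unknown and all observations are labelled, no method is uniformly consistent once $D$ is a positive power of $n$. Between these cases we find the minimax rate. In the range of dimensions stated in the abstract, a small squared error $\varepsilon$ requires $e^{\Theta(1/\varepsilon)}$ responses and $D^{\Theta(1/\varepsilon)}$ covariate vectors, and these numbers suffice. The cost of dimension thus lies in learning the covariate distribution.

The positive result comes from an approximation theorem. For each such design and each bandwidth vector, there are $M$ features whose linear span approximates every admissible regression function with squared error $O(1/\log M)$. Neither the observed nor the latent dimension enters this bound.

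The closest approximation result is due to Austin (2016). For suitable product measures, he shows that functions Lipschitz in the maximum norm are close to Lipschitz functions of a bounded number of coordinates. No such reduction holds for our designs (Remark 2). Da Prato et al. (1992) prove compactness for Gaussian functionals whose gradients are controlled by one fixed compact operator, whereas here the operator varies arbitrarily from point to point. Bizeul & Klartag (2025) study Euclidean Lipschitz functions under log-concave measures, for which the entropy grows with the dimension.

Our results also bear on semi-supervised learning. Lafferty & Wasserman (2007) find that unlabelled data do not improve regression rates under a manifold assumption. Gains are known when the regression function is adapted to clusters or to the intrinsic geometry of the design (Singh et al., 2008; Niyogi, 2013; Azizyan et al., 2013), and for certain classification problems (Dudley et al., 1994; Golovnev et al., 2019). Here the function class is defined without reference to the design, and the design has no separated clusters. To our knowledge, neither the rate nor the approximation theorem has appeared before.

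Section 2 specifies the model and Section 3 the estimator. Section 4 contains the results, and Section 5 concludes. All proofs are in the Appendix.

## 2. Problem setting

Write $|x|$ for the Euclidean norm and $\|g\|_\mu$ for the norm of $L_2(\mu)$. For a matrix $A$ with singular values $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, let $\|A\|_r=\{\sum_i\sigma_i(A)^r\}^{1/r}$ be the Schatten norm, and let $\|A\|_\infty=\sigma_1(A)$.

Let $(X,Y)$ be a random pair in which $X\in\mathbb R^D$ has law $\mu$. For a loss $L(Y,a)$ that is convex in $a$, the regression function $m(x)$ minimises $\mathbb E[L(Y,a)\mid X=x]$. We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ and further independent covariate vectors $X_{n+1},\dots,X_N$. Throughout, $N\ge n\ge3$ and $D\ge2$. The case $N=n$ is ordinary regression. We write $N=\infty$ when $\mu$ is known.

Call $h\in(0,\infty]^D$ *admissible* if $\sum_dh_d^{-2}\le1$. Let $\mathcal M_h$ be the set of functions $m:\mathbb R^D\to[-1,1]$ with
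$$|m(x)-m(x')|^2\le\sum_{d=1}^D\frac{(x_d-x_d')^2}{h_d^2}\qquad\text{for all }x,x'.$$
Let $\mathcal M$ be the union of the $\mathcal M_h$ over admissible $h$. Taking $s$ bandwidths equal to $\sqrt s$ and the rest infinite gives a sparse model. Taking $h_d\equiv\sqrt D$ gives the functions that are 1-Lipschitz in the root mean square norm $|x|_D=D^{-1/2}|x|$. Other fixed bounds on the budget and on $|m|$ affect only constants.

Let $\mathcal P$ be the set of laws of
$$X=(\Psi_1(Z),\dots,\Psi_D(Z)),\qquad Z\sim N(0,I_p),$$
where $p$ is any positive integer and each $\Psi_d$ is 1-Lipschitz with $|\mathbb E\Psi_d(Z)|\le1$. The condition is imposed on one coordinate at a time, so dependence may be arbitrarily strong. The class contains:

- centred Gaussian designs with unit variances and any correlation matrix;
- Gaussian copulas with uniform margins;
- centred 1-strongly log-concave laws (Caffarelli, 2000);
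- nonlinear factor models, including the simulation designs of Cheung & Lee (2024).

## 3. Methodology

The estimator first learns the distances between candidate regression functions, and then uses the responses to choose among them. For laws $\mu,\mu'$ on $\mathbb R^D$, define the pseudometric
$$\Delta(\mu,\mu')=\sup_{g,g'\in\mathcal M}\big|\,\|g-g'\|_\mu-\|g-g'\|_{\mu'}\big|.$$

We use two finite sets, whose existence is proved in the Appendix. Here $C$ is an absolute constant. For each integer $q\ge1$, there is $\mathcal P_q\subset\mathcal P$ with
$$\sup_{\mu\in\mathcal P}\min_{\mu'\in\mathcal P_q}\Delta(\mu,\mu')^2\le \frac Cq,\qquad\log|\mathcal P_q|\le(qD)^{Cq}.\tag{3.1}$$
For each $\mu\in\mathcal P$ and $t\ge1$, there is $\mathcal N_t(\mu)\subset\mathcal M$ with
$$\sup_{m\in\mathcal M}\min_{g\in\mathcal N_t(\mu)}\|m-g\|_\mu^2\le\frac Ct,\qquad\log|\mathcal N_t(\mu)|\le C(t^2\log D+e^{2t}).\tag{3.2}$$

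For each pair $\mu',\mu''\in\mathcal P_q$, fix a difference of two members of $\mathcal M$ that attains at least half of the supremum defining $\Delta(\mu',\mu'')$. Let $\mathcal W$ be the set of these differences. With $c_0$ a small absolute constant, put $n_0=\lceil n/2\rceil$ and
$$q=1\vee\Big\lfloor\frac{c_0\log N}{\log(D\log N)}\Big\rfloor,\qquad t=1\vee\Big\{\frac{\log n}4\wedge\Big(\frac n{\log D}\Big)^{1/4}\Big\}.$$

*Step 1.* Let $\tilde\mu$ be the empirical law of $X_{n_0+1},\dots,X_N$, and choose
$$\hat\mu\in\operatorname*{argmin}_{\mu'\in\mathcal P_q}\ \max_{w\in\mathcal W}\big|\,\|w\|_{\mu'}-\|w\|_{\tilde\mu}\big|.$$
If $N=\infty$, set $\hat\mu=\mu$.

*Step 2.* Choose
$$\hat m\in\operatorname*{argmin}_{g\in\mathcal N_t(\hat\mu)}\ \sum_{i=1}^{n_0}L(Y_i,g(X_i)).$$

Step 1 is a minimum distance estimate in the manner of Yatracos (1985). Step 2 is the covering method of Benedek & Itai (1991). The main work is to prove (3.2). The procedure requires no knowledge of $h$ or $p$.

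## 4. Theory

We make the following assumptions, in which $\kappa\ge1$ is fixed.

**(A1)** $\mu\in\mathcal P$ and $m\in\mathcal M$.

**(A2)** There is $L_0$ with $\mathbb EL_0(Y)^2\le\kappa$ such that $|L(Y,a)-L(Y,a')|\le L_0(Y)|a-a'|$ for $a,a'\in[-1,1]$.

**(A3)** Almost surely, for all $a\in[-1,1]$,
$$\kappa^{-1}\{a-m(X)\}^2\le\mathbb E[L(Y,a)-L(Y,m(X))\mid X]\le\kappa\{a-m(X)\}^2.$$

For the lower bounds, the loss must admit a regular response model.

**(B)** There are laws $Q_a$, $|a|\le1$, with $\mathrm{KL}(Q_a,Q_0)\le\kappa a^2$, such that (A2) and (A3) hold whenever $Y\mid X\sim Q_{m(X)}$.

For large enough $\kappa$, (A2) and (A3) cover least squares with bounded second moments, logistic regression and Poisson regression. They cover quantile regression when the conditional density of $Y$ lies between positive constants on $[-1,1]$. Condition (B) holds for all four losses, with normal, Bernoulli, Poisson and shifted normal laws respectively.

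Define the minimax risk
$$\mathcal R(n,N,D)=\inf_{\tilde m}\ \sup\ \mathbb E\|\tilde m-m\|_\mu^2,$$
where the supremum is over all distributions satisfying (A1)–(A3). The positive constants $C$, $c$ and $D_0$ depend at most on $\kappa$.

**Theorem 1.** *Under (A1)–(A3),*
$$\mathbb E\|\hat m-m\|_\mu^2\le C\Big\{\frac1{\log n}+\frac{\log(D\log N)}{\log N}+\Big(\frac{\log D}n\Big)^{1/4}\Big\}.$$
*The middle term is absent when $N=\infty$.*

**Theorem 2.** *Assume (B) and $D\ge D_0$.*

*(i) If $N<\infty$ and $D\ge\log^2N$, then $\mathcal R(n,N,D)\ge c\min\{1,\log D/\log N\}$.*

*(ii) If $D\ge16\log(2n)$, then $\mathcal R(n,N,D)\ge c/\log n$ for every $N\le\infty$.*

*(iii) For every $N\le\infty$, $\mathcal R(n,N,D)\ge c\min\{1,(\log D)/n\}$.*

Together these determine the rate and the boundary of consistency.

**Corollary 1.** *Assume (B).*

*(i) If $D_0\vee\log^2N\le D\le\exp(n/\log^4n)$, then*
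$$\mathcal R(n,N,D)\asymp\min\Big\{1,\ \frac1{\log n}+\frac{\log D}{\log N}\Big\}.$$

*(ii) Let $n\to\infty$, with $D\ge2$ and $n\le N\le\infty$ arbitrary sequences. Then $\mathcal R(n,N,D)\to0$ if and only if $\log D=o(n\wedge\log N)$.*

The next theorem explains why so few responses are needed.

**Theorem 3.** *Let $\mu\in\mathcal P$ and let $M\ge1$ be an integer. For each admissible $h$, there is a subspace $\mathcal V_h\subset L_2(\mu)$ of dimension at most $M$ with*
$$\sup_{m\in\mathcal M_h}\ \inf_{v\in\mathcal V_h}\|m-v\|_\mu^2\le\frac C{\log(eM)}.$$
*The spaces can be chosen so that at most $D^{\lceil\log^2(eM)\rceil}$ of them are distinct.*

*Conversely, if $D\ge16\log(2M)$ and $h_d\equiv\sqrt D$, there is $\mu\in\mathcal P$ for which the left side is at least $c/\log(eM)$ for every subspace of dimension at most $M$. Both constants are absolute.*

Theorem 3 follows from a functional inequality. For $\phi:\mathbb R^p\to\mathbb R^M$ and $Z\sim N(0,I_p)$, let $\Sigma_\phi=\mathbb E\,\phi(Z)\phi(Z)^\top$ and
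$$H(\phi)=\mathbb E\,|\phi(Z)|^2\log|\phi(Z)|^2-\operatorname{tr}(\Sigma_\phi\log\Sigma_\phi).$$

**Theorem 4.** *Let $\phi$ be Lipschitz, and write its Jacobian as $\nabla\phi=A+B$, where $A$ and $B$ are square-integrable matrix fields. If $\lambda_1\ge\dots\ge\lambda_M$ are the eigenvalues of $\Sigma_\phi$, then, for an absolute constant $C$,*
$$\sum_{i=1}^M\lambda_i\log i\ \le\ H(\phi)\ \le\ C\,\mathbb E\Big\{|\phi(Z)|^2+\|A(Z)\|_{3/2}^2+\log(eM)\,\|B(Z)\|_2^2\Big\}.$$

For $M=1$ this is a weak form of the inequality of Gross (1975). With $B=0$ it involves neither $p$ nor $M$. The exponent $3/2$ cannot be replaced by $2$, as the map $\phi(z)=z/\sqrt M$ on $\mathbb R^M$ shows.

**Remark 1.** Some restriction on the design is needed even when it is known. Let $\mu$ be uniform on $e^{cD}$ vertices of $\{-1,1\}^D$ at mutual distance at least one in $|\cdot|_D$. Every assignment of values $\pm1/2$ to these points extends to a member of $\mathcal M$, so exponentially many responses are required.

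**Remark 2.** Theorem 3 is not a statement of approximate sparsity. Suppose that, at each accuracy and uniformly over $\mathcal P$, the members of $\mathcal M$ could be approximated by uniformly Lipschitz functions of a bounded number of covariates. A search over subsets would then be consistent for $N=n$ and $\log D=o(n)$, contrary to Theorem 2(i).

## 5. Conclusion

For designs in $\mathcal P$, a bandwidth budget can replace sparsity, provided that enough is known about the covariate distribution. Unlabelled data move the boundary of consistency from $\log D=o(\log n)$ to $\log D=o(n)$. The rates are logarithmic, and Theorem 2 shows that this is unavoidable in the model.

We have not determined the exact rate when $n/\log^4n\ll\log D\ll n$, or when $D<\log^2N$. The estimator searches over very large finite sets, and we do not know when the features of Theorem 3 can be computed efficiently.

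## Appendix A: Proofs

### A.1. Preliminary lemmas

We first collect the standard facts that we use. For a function $f$ on Gaussian space, $\|f\|$ is its $L_2$ norm and $f^{[j]}$ is its Hermite component of degree $j$.

**(F1)** For Lipschitz $f$, $\sum_jj\|f^{[j]}\|^2=\mathbb E|\nabla f|^2$. Let $Z,V$ be independent standard Gaussian vectors and $0<\tau\le1$. By the Hermite addition formula, the part of $f^{[j]}(\sqrt{1-\tau}Z+\sqrt\tau V)$ of degree $i$ in $V$ carries the fraction $\binom ji\tau^i(1-\tau)^{j-i}$ of its squared norm. Hence the part of $f(\sqrt{1-\tau}Z+\sqrt\tau V)$ of degree at least two in $V$ has squared norm at most
$$\sum_j\min(1,j^2\tau^2)\|f^{[j]}\|^2.$$

**(F2)** For a random positive semidefinite matrix $\rho$, let $\operatorname{Ent}\rho=\mathbb E\operatorname{tr}(\rho\log\rho)-\operatorname{tr}(\mathbb E\rho\log\mathbb E\rho)$. If $\rho$ is a function of independent $V_1,V_2$, then
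$$\operatorname{Ent}\rho\le\mathbb E\operatorname{Ent}(\rho\mid V_1)+\mathbb E\operatorname{Ent}(\rho\mid V_2)$$
(Chen & Tropp, 2014). Note that $H(\phi)=\operatorname{Ent}(\phi\phi^\top)$.

**(F3)** The norm $\|\cdot\|_{3/2}$ is 2-uniformly convex, with a constant independent of the matrix size (Ball et al., 1994). By Pisier (1975), every matrix martingale $(A_i)_{i\ge0}$ therefore satisfies, with $A_{-1}=0$,
$$\sum_{i\ge0}\mathbb E\|A_i-A_{i-1}\|_{3/2}^2\le C\sup_i\mathbb E\|A_i\|_{3/2}^2.$$

**(F4)** For positive semidefinite $P$ and $P'$, operator monotonicity of the square root gives $\|P^{1/2}-P'^{1/2}\|_\infty^2\le\|P-P'\|_\infty$.

Lemmas 1 and 2 prepare for Theorem 4, which gives Theorem 3 and then (3.2). Lemma 3 gives (3.1).

For a matrix $T$ with $M$ rows, put
$$S(T)=\sum_i\sigma_i(T)^2\log\frac{\|T\|_2^2}{\sigma_i(T)^2}.$$
Both $H$ and $S$ are homogeneous of degree two.

**Lemma 1.** *For matrices with $M$ rows, $S(A+B)\le C\{\|A\|_{3/2}^2+\log(eM)\|B\|_2^2\}$.*

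*Proof.* Since $\sum_i(2i^2)^{-1}\le1$, Gibbs' inequality gives $S(T)\le\sum_i\sigma_i(T)^2\log(2i^2)$. By Weyl's inequality, both $\sigma_{2i-1}(A+B)$ and $\sigma_{2i}(A+B)$ are at most $\sigma_i(A)+\sigma_i(B)$. Hence
$$S(A+B)\le4\sum_{i\le M}\{\sigma_i(A)^2+\sigma_i(B)^2\}\log(8i^2).$$
Finally, $\sigma_i(A)^2\le i^{-4/3}\|A\|_{3/2}^2$, and $\sum_ii^{-4/3}\log(8i^2)$ converges. ∎

The next lemma is a vector analogue of a lemma of Rothaus (1985), with the affine part removed in place of the mean. It is essential that $H(\psi)$ has coefficient one.

**Lemma 2.** *Let $\phi:\mathbb R^p\to\mathbb R^M$ be Lipschitz. Write $\phi(z)=b+Tz+\psi(z)$, where each coordinate of $\psi$ is orthogonal to all affine functions. Then*
$$H(\phi)\le H(\psi)+S(T)+C\|\phi\|^2.$$

*Proof.* By homogeneity, assume $\|\phi\|=1$. Orthogonality gives $\Sigma_\phi=bb^\top+TT^\top+\Sigma_\psi$. The map $P\mapsto-\operatorname{tr}(P\log P)$ is subadditive on positive semidefinite matrices, because the logarithm is operator monotone. Using $-x\log x\le1/e$ at $x=|b|^2$ and $x=\|T\|_2^2$, we obtain
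$$-\operatorname{tr}(\Sigma_\phi\log\Sigma_\phi)\le-\operatorname{tr}(\Sigma_\psi\log\Sigma_\psi)+S(T)+2/e.$$

Let $\vartheta(x)=x^2\log x^2$ and $\ell(z)=b+Tz$. Since $|\vartheta'(x)|\le C(1+x^{3/2})$ for $x\ge0$,
$$|\vartheta(|\phi|)-\vartheta(|\psi|)|\le C|\ell|\,(1+|\phi|^{3/2}+|\psi|^{3/2}).$$
The vector $\ell(Z)$ is Gaussian with second moment at most one, so $\mathbb E|\ell|^4\le3$. Hölder's inequality with exponents $4$ and $4/3$ bounds the expectation of the right side by a constant. Adding the two estimates proves the lemma. ∎

**Lemma 3.** *For each integer $q\ge1$, a set $\mathcal P_q$ satisfying (3.1) exists.*

*Proof.* If $X\sim\mu$ and $X'\sim\mu'$ are coupled with $\mathbb E(X_d-X_d')^2\le\delta^2$ for every $d$, then $\mathbb E\{g(X)-g(X')\}^2\le\delta^2$ for every $g\in\mathcal M$. Consequently
$$\Delta(\mu,\mu')\le2\delta.\tag{A.1}$$

We reduce the latent dimension by a Gaussian projection, an idea used for polynomials by Ghazi et al. (2018). Put $K=q^3$ and write $Z=K^{-1/2}(V_1+\dots+V_K)$ with independent standard Gaussian blocks. Let $P_d$ be the projection of $\Psi_d(Z)$ onto the polynomials of total degree at most $q$ that are affine in each block. By (F1),
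$$\mathbb E(\Psi_d-P_d)^2\le\frac1{q+1}+K\frac{q^2}{K^2}\le\frac2q.$$
The map $P=(P_1,\dots,P_D)$ satisfies $\|P\|^2\le2D$.

Fix a block $l$ and write $P=b+TV_l$, where $b$ and $T$ depend on the other blocks. Replace $V_l$ by $\Xi V_l'$, where $V_l'\sim N(0,I_{p'})$ and $\Xi$ is a $p\times p'$ matrix with independent $N(0,1/p')$ entries. Given $\Xi$ and the other blocks, the old and new vectors are Gaussian with the same mean. Their covariances are $\Sigma=TT^\top$ and $\hat\Sigma=T\Xi\Xi^\top T^\top$, and
$$\mathbb E_\Xi\|\hat\Sigma-\Sigma\|_2^2=\frac{(\operatorname{tr}\Sigma)^2+\operatorname{tr}\Sigma^2}{p'}\le\frac{2\|T\|_2^4}{p'}.$$

Couple them as $b+\Sigma^{1/2}\zeta$ and $b+\hat\Sigma^{1/2}\zeta$ with $\zeta\sim N(0,I_D)$. By (F4), their conditional mean squared distance is at most $D\|\hat\Sigma-\Sigma\|_2$. So, for some fixed $\Xi$, the quadratic Wasserstein distance between the two laws is at most $\eta\|P\|$, where $\eta^2=D(2/p')^{1/2}$.

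The new map is again affine in each block and has degree at most $q$. Its norm is at most $(1+\eta)\|P\|$. Treating all $K$ blocks in turn moves the law by at most $\{(1+\eta)^K-1\}\sqrt{2D}$. This is at most $q^{-1/2}$ for a suitable $p'\le(qD)^C$ depending only on $q$ and $D$.

The final map lies in a ball of radius $\sqrt{2D}+1$ in a fixed space of dimension at most $D(1+Kp')^q$. This ball has a $q^{-1/2}$-net of log-cardinality at most $(qD)^{Cq}$. By (A.1), the corresponding laws cover $\mathcal P$ at radius $Cq^{-1/2}$. Moving the centres into $\mathcal P$ at most doubles the radius. ∎

### A.2. Proof of Theorem 4

With $\Lambda=\operatorname{tr}\Sigma_\phi$, we have
$$H(\phi)=\operatorname{Ent}(|\phi|^2)+\sum_i\lambda_i\log(\Lambda/\lambda_i).$$
The first term is nonnegative and $\Lambda/\lambda_i\ge i$, which proves the left inequality. The same identity, with the inequalities of Gross and Poincaré, gives the crude bound
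$$H(\psi)\le(2+\log M)\,\mathbb E\|\nabla\psi\|_2^2\qquad\text{when }\mathbb E\psi=0.\tag{A.2}$$

For the right inequality, we repeatedly halve the Gaussian variance and remove the affine part. Let $W$ be a Brownian motion in $\mathbb R^p$ with filtration $(\mathcal F_s)$, and put $\tau_i=2^{-i}$. Define
$$\phi_i(v)=\phi(W_{1-\tau_i}+\sqrt{\tau_i}\,v),\qquad T_i=\mathbb E[\nabla\phi(W_1)\mid\mathcal F_{1-\tau_i}].$$
By Gaussian integration by parts, the affine part of $\phi_i$ has slope $\sqrt{\tau_i}\,T_i$. Let $\psi_i$ be $\phi_i$ minus its affine part, and set $e_i=2^i\,\mathbb EH(\psi_i)$. Lemma 2 gives
$$H(\phi)\le e_0+S(T_0)+C\|\phi\|^2.\tag{A.3}$$

Write the argument of $\psi_i$ as $(V_1+V_2)/\sqrt2$, and let $\chi_i(v)=\psi_i((V_1+v)/\sqrt2)$. By (F2) and symmetry,
$$H(\psi_i)\le2\,\mathbb E_{V_1}H(\chi_i).$$
We may take $\sqrt{\tau_{i+1}}\,V_1=W_{1-\tau_{i+1}}-W_{1-\tau_i}$. Then $\chi_i$ differs from $\phi_{i+1}$ by an affine function. Its non-affine part is $\psi_{i+1}$, its slope is $\sqrt{\tau_{i+1}}(T_{i+1}-T_i)$, and $\mathbb E_{V_1}\|\chi_i\|^2=\|\psi_i\|^2$. Applying Lemma 2 to $\chi_i$ yields
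$$e_i\le e_{i+1}+\mathbb ES(T_{i+1}-T_i)+C2^{i+1}\mathbb E\|\psi_i\|^2.\tag{A.4}$$

We bound the three terms in turn. First, (A.2) and martingale convergence give
$$e_i\le(2+\log M)\,\mathbb E\|\nabla\phi(W_1)-T_i\|_2^2\longrightarrow0.$$

Second, $T_i=A_i+B_i$, where $A_i$ and $B_i$ are the conditional expectations of $A(W_1)$ and $B(W_1)$ given $\mathcal F_{1-\tau_i}$. Put $T_{-1}=0$. Lemma 1, (F3) and orthogonality of the increments of $(B_i)$ give
$$\sum_{i\ge0}\mathbb ES(T_i-T_{i-1})\le C\,\mathbb E\{\|A\|_{3/2}^2+\log(eM)\|B\|_2^2\}.$$

Third, (F1) gives
$$\sum_{i\ge0}2^i\,\mathbb E\|\psi_i\|^2\le\sum_j\|\phi^{[j]}\|^2\sum_{i\ge0}2^i\min(1,j^24^{-i})\le4\sum_jj\|\phi^{[j]}\|^2=4\,\mathbb E\|\nabla\phi\|_2^2,$$
and $\|\nabla\phi\|_2^2\le2\|A\|_{3/2}^2+2\|B\|_2^2$. Summing (A.4) over $i$ and substituting in (A.3) completes the proof. ∎

### A.3. Proof of Theorem 3 and of (3.2)

The converse part of Theorem 3 is proved in Section A.5, together with Theorem 2(ii).

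For a probability vector $\nu$ on $\{1,\dots,D\}$, put
$$\Gamma_\nu(z)=\sum_d\nu_d\,\nabla\Psi_d(z)\nabla\Psi_d(z)^\top.$$
This matrix is defined almost everywhere and has trace at most one. Given an admissible $h$, fix a probability vector $\nu=\nu(h)$ with $\nu_d\ge h_d^{-2}$ for all $d$.

For $m\in\mathcal M_h$, the function $f=m\circ\Psi$ is Lipschitz. Wherever $f$ and $\Psi$ are differentiable, $\langle\nabla f,y\rangle^2\le y^\top\Gamma_\nu y$ for all $y$. Thus
$$\nabla f(z)=\Gamma_\nu(z)^{1/2}u(z),\qquad|u(z)|\le1,\tag{A.5}$$
for a measurable $u$, obtained by applying the pseudoinverse of $\Gamma_\nu^{1/2}$.

*Discretising the bandwidths.* We use Maurey's sampling argument (Pisier, 1981). Let $s=\lceil\log^2(eM)\rceil$, and let $\bar\nu$ be the empirical law of $s$ independent draws from $\nu$. Each matrix $\nabla\Psi_d\nabla\Psi_d^\top$ has Schatten 2-norm at most one. Hence some realisation satisfies
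$$\mathbb E\|\Gamma_\nu(Z)-\Gamma_{\bar\nu}(Z)\|_2^2\le1/s.\tag{A.6}$$
Assign one such $\bar\nu$ to each $h$. There are at most $D^s$ possible values. Fix one, and let $\mathcal G$ be the union of the $\mathcal M_h$ assigned to it. It suffices to find one subspace for $\mathcal G$.

*Bounding Gram determinants.* Take any $m_1,\dots,m_M\in\mathcal G$. Let $f_j,\nu^{(j)},u_j$ be the corresponding objects in (A.5), and put $\phi=M^{-1/2}(f_1,\dots,f_M)^\top$. Let $U$ have rows $M^{-1/2}u_j^\top$, and set
$$A=U\Gamma_{\bar\nu}^{1/2},\qquad B=\nabla\phi-A.$$
Hölder's inequality for Schatten norms gives
$$\|A\|_{3/2}\le\|A\|_1\le\|U\|_2\,\|\Gamma_{\bar\nu}^{1/2}\|_2\le1.$$
By (F4) and (A.6),
$$\mathbb E\|B\|_2^2\le\frac1M\sum_j\mathbb E\|\Gamma_{\nu^{(j)}}-\Gamma_{\bar\nu}\|_\infty\le s^{-1/2}\le\frac1{\log(eM)}.$$
Since $|\phi|\le1$, Theorem 4 gives $\sum_i\lambda_i\log(ei)\le C_1$ for an absolute constant $C_1$.

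The ratio $\log(ei)/i$ decreases in $i$, so
$$\prod_{i\le M}\log(ei)\ge\frac{M!}{M^M}\log^M(eM)\ge\Big\{\frac{\log(eM)}e\Big\}^M.$$
The Gram matrix of $m_1,\dots,m_M$ in $L_2(\mu)$ is $M\Sigma_\phi$. The inequality of arithmetic and geometric means now gives
$$\det(M\Sigma_\phi)^{1/M}\le\frac{eC_1}{\log(eM)}=:\varepsilon.\tag{A.7}$$

*Choosing the features.* We select greedily, as in reduced basis methods (DeVore et al., 2013). Choose members of $\mathcal G$ successively, each at squared distance greater than $\varepsilon$ from the span of its predecessors. A Gram determinant is the product of these squared distances. By (A.7), the process therefore stops before $M$ functions have been chosen. Their span is the required subspace. ∎

To obtain (3.2), take $M=\lfloor e^t\rfloor$, so that $t\le\log(eM)\le t+1$. The projection of any $m\in\mathcal M_h$ onto $\mathcal V_h$ has norm at most one. The unit ball of each $\mathcal V_h$ has a $t^{-1/2}$-net with at most $(3\sqrt t)^M$ elements. The union of these nets covers $\mathcal M$ at radius $Ct^{-1/2}$, and its log-cardinality is at most
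$$\lceil(t+1)^2\rceil\log D+e^t\log(3\sqrt t).$$
Moving the centres into $\mathcal M$ gives (3.2).

### A.4. Proof of Theorem 1

The squared error is at most $4$. We may therefore assume that each of the three terms in the claimed bound is small. For $c_0$ small enough, we then have
$$\frac1q\le C\frac{\log(D\log N)}{\log N},\qquad\log|\mathcal P_q|\le\sqrt N,\qquad t=\frac{\log n}4\wedge\Big(\frac n{\log D}\Big)^{1/4}.$$

Let $\mu_*$ be a member of $\mathcal P_q$ nearest to $\mu$. Put $\delta=\Delta(\mu,\mu_*)$ and $\epsilon=\max_{w\in\mathcal W}|\,\|w\|_{\tilde\mu}-\|w\|_\mu|$. The criterion in Step 1 is at most $\delta+\epsilon$ at $\mu_*$, and hence also at $\hat\mu$. By the choice of $\mathcal W$, $\Delta(\hat\mu,\mu_*)\le4(\delta+\epsilon)$.

Step 1 uses at least $N/3$ observations, and $|w|\le2$ for $w\in\mathcal W$. Hoeffding's inequality gives
$$\mathbb E\epsilon^2\le\mathbb E\max_{w\in\mathcal W}\big|\,\|w\|^2_{\tilde\mu}-\|w\|_\mu^2\big|\le C\Big\{\frac{\log(2|\mathcal W|)}N\Big\}^{1/2}\le CN^{-1/4}.$$
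Thus $\mathbb E\Delta(\hat\mu,\mu)^2\le C(q^{-1}+N^{-1/4})$. Applying (3.2) to $\hat\mu$ and using the definition of $\Delta$,
$$\mathbb E\min_{g\in\mathcal N_t(\hat\mu)}\|g-m\|_\mu^2\le C(t^{-1}+q^{-1}+N^{-1/4}).\tag{A.8}$$
When $N=\infty$, only the term $t^{-1}$ remains.

Condition on $\hat\mu$, which is independent of the data in Step 2. By (A2), the loss differences $L(Y,g(X))-L(Y,m(X))$ are bounded in absolute value by $2L_0(Y)$. Symmetrisation and the maximal inequality for Rademacher sums bound the expected maximal deviation of their empirical means by
$$C\Big\{\frac{\log(2|\mathcal N_t(\hat\mu)|)}n\Big\}^{1/2}\le C\Big\{\Big(\frac{\log D}n\Big)^{1/4}+n^{-1/4}\Big\}.$$
The excess risk of $\hat m$ exceeds the smallest excess risk in $\mathcal N_t(\hat\mu)$ by at most twice the maximal deviation. By (A3), excess risks are within a factor $\kappa$ of squared distances from $m$. Combining this with (A.8) proves the theorem. ∎

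### A.5. Proof of Theorem 2

Throughout, $Y\mid X\sim Q_{m(X)}$.

**Part (i).** The design will consist of two random surfaces, joined by segments and slightly blurred. The regression function records which surface a point is near. Put
$$r=\lceil D^{3/4}\rceil,\qquad k=\Big\lceil\frac{5\log N}{\log D}\Big\rceil+5,\qquad J=\binom rk,\qquad\sigma=\frac1{15\sqrt k}.$$
Since $\log N\le\sqrt D$, we have $k\le\sqrt D$ for large $D$. Therefore
$$J\ge(r/k)^k\ge D^{k/4}\ge(ND)^{5/4}.\tag{A.9}$$

*A random field.* On the torus $\mathbb T^r=(\mathbb R/\mathbb Z)^r$, let
$$G(u)=J^{-1/2}\sum_{|I|=k}\Big\{\xi_I\cos\Big(2\pi\sum_{j\in I}u_j\Big)+\xi_I'\sin\Big(2\pi\sum_{j\in I}u_j\Big)\Big\},$$
where $I$ ranges over subsets of $\{1,\dots,r\}$ and the coefficients are independent standard normal. Define
$$F(u)=\mathbb E_\zeta\sin G(u+\sigma\zeta),\qquad\zeta\sim N(0,I_r).$$
This field has three properties.

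(a) For every realisation, $|F|\le1$ and $F$ is $\sigma^{-1}$-Lipschitz, because $F$ is a Gaussian convolution of a function bounded by one.

(b) The map from the coefficients to $F\in L_2(\mathbb T^r)$ is $(2J)^{-1/2}$-Lipschitz. Indeed, the trigonometric functions are orthogonal, and both the sine and the convolution are contractions.

(c) For every $u$, $\mathbb EF(u)=0$ and $\mathbb EF(u)^2\ge1/4$.

For (c), the mean vanishes by symmetry. Let $G'$ and $G''$ be the values of $G$ at $u+\sigma\zeta'$ and $u+\sigma\zeta''$, with $\zeta',\zeta''$ independent. Each is standard normal, and $\mathbb EG'G''=e^{-4\pi^2k\sigma^2}$. Hence
$$\mathbb EF(u)^2=\mathbb E\sin G'\sin G''\ge\mathbb E\sin^2G'-\tfrac12\mathbb E(G'-G'')^2\ge\frac{1-e^{-2}}2-\frac{4\pi^2}{225}>\frac14.$$

*The design.* Let $F^0,F^1:\mathbb T^r\to\mathbb R^D$ have $2D$ independent copies of $F$ as their coordinates. Let $\xi$ collect all their coefficients; its Gaussian law is our prior. Take independent standard normal latent variables $Z_0,\dots,Z_r$ and $\eta\sim N(0,I_D)$. With $\Phi$ the standard normal distribution function, put $U=(\Phi(Z_1),\dots,\Phi(Z_r))$. Let $\theta$ be $Z_0+1/2$ truncated to $[0,1]$, and define
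$$\tilde X=(1-\theta)F^0(U)+\theta F^1(U)+\eta/16,\qquad X=\sigma\tilde X.$$
By (a), each coordinate of $X$ has mean at most $\sigma$ in absolute value, and Lipschitz constant at most $(2\pi)^{-1/2}+2\sigma+\sigma/16<1$. So its law belongs to $\mathcal P$ for every $\xi$.

Let $g_\xi(x)$ be $8\min_u|x-F^0(u)|_D-1$ truncated to $[0,1]$, and put $m(x)=(\sigma/8)g_\xi(x/\sigma)$. Then $m\in\mathcal M_h$ with $h_d\equiv\sqrt D$. For measurable $g:\mathbb R^D\to[0,1]$, define
$$\Theta(\xi,g)=\mathbb E[g(\tilde X)\mid\theta=1,\xi]-\mathbb E[g(\tilde X)\mid\theta=0,\xi].$$

*The surfaces are separated.* For fixed $u,u'$, the variables $\{F^0_d(u)-F_d^1(u')\}^2$ are independent and lie in $[0,4]$. By (c), their means are at least $1/2$. Hoeffding's inequality gives
$$\mathbb P\{|F^0(u)-F^1(u')|_D<1/2\}\le e^{-D/128}.$$
A grid with $121r$ points on each axis covers $\mathbb T^r$ at radius $\sigma/16$. By (a) and a union bound, the two surfaces are at distance at least $3/8$ in $|\cdot|_D$, except with probability at most $(121r)^{2r}e^{-D/128}$. This tends to zero as $D\to\infty$.

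On the separation event, $g_\xi(\tilde X)=\theta$ whenever $\theta\in\{0,1\}$ and $|\eta|_D\le2$. Since $\mathbb P(|\eta|_D>2)\to0$, for large $D$ we have
$$\mathbb E\,\Theta(\xi,g_\xi)\ge1/2.\tag{A.10}$$

*The data do not distinguish the surfaces.* Fix $g$. By symmetry between $F^0$ and $F^1$, $\mathbb E\Theta(\xi,g)=0$. The function $x\mapsto\mathbb Eg(x+\eta/16)$ is 16-Lipschitz in the Euclidean norm. By (b), the map $\xi\mapsto\Theta(\xi,g)$ is therefore $16J^{-1/2}$-Lipschitz. Gaussian concentration gives
$$\mathbb E\,e^{\lambda\Theta(\xi,g)}\le e^{128\lambda^2/J}\qquad\text{for all }\lambda.$$

Let $\mathcal I$ be the mutual information between $\xi$ and the data. Compare the data with the law under which the $\tilde X_i$ are $N(0,I_D/256)$ and the $Y_i$ follow $Q_0$, all independently. Convexity of the Kullback–Leibler divergence and (B) give $\mathcal I\le N(128D+\kappa)$.

Let $\hat g$ be any $[0,1]$-valued function computed from the data. The Donsker–Varadhan inequality, applied as in Xu & Raginsky (2017), gives
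$$\mathbb E\,\Theta(\xi,\hat g)\le\inf_{\lambda>0}\Big(\frac{\mathcal I}\lambda+\frac{128\lambda}J\Big)=16\Big(\frac{2\mathcal I}J\Big)^{1/2}\le\frac14\tag{A.11}$$
for large $D$, by (A.9).

*Conclusion.* Given an estimator $\tilde m$, let $\hat g(x)$ be $8\sigma^{-1}\tilde m(\sigma x)$ truncated to $[0,1]$. Truncation does not increase the distance from $g_\xi$. Each of the events $\{\theta=0\}$ and $\{\theta=1\}$ has probability above $0.3$, so Jensen's inequality gives
$$\|\tilde m-m\|_\mu^2\ge0.15\,(\sigma/8)^2\{\Theta(\xi,g_\xi)-\Theta(\xi,\hat g)\}^2.$$
By (A.10) and (A.11), the Bayes risk is at least a constant multiple of $1/k$. This proves (i).

**Part (ii).** Let $p=2n$. Since $D\ge16\log p$, Hoeffding's inequality and a union bound yield $v_1,\dots,v_p\in\{-1,1\}^D$ with $\langle v_j,v_l\rangle\le D/2$ for $j\ne l$.

For $Z\sim N(0,I_p)$, let $j^*$ index the largest coordinate, and let $\gamma$ be the gap between the two largest. Define
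$$X=\rho\,v_{j^*},\qquad\rho=(\gamma\wedge1)/\sqrt2.$$
Each coordinate of $X$ is a continuous, piecewise affine function of $Z$ with gradient norm at most one. So its law $\mu$ belongs to $\mathcal P$.

For $j\ne l$ and $a,a'\ge0$,
$$|av_j-a'v_l|_D^2\ge a^2+a'^2-aa'\ge(a+a')^2/4.$$
Hence, for any signs $\xi_1,\dots,\xi_p$, the function $m_\xi(av_j)=\xi_ja/2$, $0\le a\le1$, is 1-Lipschitz in $|\cdot|_D$. By McShane extension and truncation, it extends to a member of $\mathcal M_h$ with $h_d\equiv\sqrt D$.

Choose the signs independently at random. With probability at least $1/2$, a new covariate vector lies on a ray that contains no labelled observation. The sign on that ray is then independent of the data, even if $\mu$ is known. Since $\rho$ is independent of $j^*$, the Bayes risk is at least $\mathbb E\rho^2/8$.

It remains to bound $\mathbb E\rho^2$ from below. Let $V=\max_{j\ge2}Z_j$ and $\bar\Phi=1-\Phi$. The normal hazard rate at $x$ is at most $1+x_+$. So, for $0<\delta\le1$,
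$$\mathbb P(\gamma\le\delta)=p\,\mathbb E\{\bar\Phi(V)-\bar\Phi(V+\delta)\}\le\delta\,p\,\mathbb E\{(2+V_+)\bar\Phi(V)\}\le\delta\{2+\sqrt{2\log(2p)}\}.$$
The last step holds because $p\,\mathbb E\{(2+V_+)\bar\Phi(V)\}$ equals $2$ plus the expected positive part of the second largest coordinate. Taking $\delta$ to make the right side $1/2$ gives $\mathbb E\rho^2\ge c/\log p$. This proves (ii).

For the converse in Theorem 3, use the same construction with $p=2M$. Then $m_\xi$ is a random signed sum of $2M$ orthogonal functions of equal norm. Its expected squared distance from any subspace of dimension at most $M$ is at least $\|m_\xi\|_\mu^2/2\ge c/\log(eM)$.

**Part (iii).** Let $\mu=N(0,I_D)$ and $m_d(x)=a\sin x_d$ for $d=1,\dots,D$, where $0<a\le1$. These functions belong to $\mathcal M$, and their squared mutual distances equal $a^2(1-e^{-2})$. Each law of the data has divergence at most $n\kappa a^2$ from the law with $m=0$. Fano's inequality with $a^2=1\wedge\{\log D/(4\kappa n)\}$ proves (iii). ∎

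### A.6. Proof of Corollary 1

In the range of part (i), $\log(D\log N)\le\frac32\log D$ and $(\log D/n)^{1/4}\le1/\log n$. Also $D\ge16\log(2n)$ if $D_0$ is large. Theorem 1 and Theorem 2(i)–(ii) then give matching bounds.

For part (ii), sufficiency follows from Theorem 1. If the condition fails, there are $c'>0$ and a subsequence along which either $\log D\ge c'n$ or $\log D\ge c'\log N$. In the first case, Theorem 2(iii) keeps the risk away from zero. In the second, $D\ge D_0\vee\log^2N$ eventually, and Theorem 2(i) does so. ∎
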